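# Asymptotic Bayesian Complexity of Latent Feature Models with Arbitrarily Many Redundant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the coefficient of $\log N$ in the marginal log-likelihood of linear-Gaussian latent feature models (LFMs). In dimension $D$, each redundant feature costs $\frac12\log N$ until the number $H$ of such features reaches $H_c=\binom{2D+1}{D}-2D^2-1$. Beyond $H_c$, the cost is an explicit piecewise linear function that grows like $H^{D/(D+1)}$. The same threshold governs automatic shrinkage: below it the posterior empties every redundant feature, and above it the posterior empties none. The formula is proved as a lower bound on the cost for all $(D,H)$. It is proved as an equality for all $H\le H_c$ and for all but finitely many of the remaining pairs $(D,H)$.

## 1 Introduction

An LFM explains each observation as a sum of binary features and Gaussian noise. Bayesian selection of the number of features rests on the marginal likelihood. Hayashi and Fujimaki [1] approximated it by a factorized information criterion (FIC), whose optimization removes redundant features. They attribute this shrinkage to Bayesian marginalization in a singular model.

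Their Laplace analysis assumes that all feature frequencies stay away from 0 and 1, and it evaluates the likelihood of the complete data. It therefore leaves two questions open. What does the marginal likelihood itself charge for redundant features? Does marginalization always remove them?

This paper answers both. Redundant features can hide individually, by becoming rare. They can also hide collectively, by staying active while their sum imitates the Gaussian noise to high order. We compute the price of each mechanism and show that no other mechanism is cheaper (Theorem 2). The collective one takes over at a sharp threshold, and shrinkage then stops (Corollary 3).

Section 3 presents the two main ingredients: 1) a sharp moment bound for sublevel sets of random polynomials in any dimension, and 2) short sums of Bernoulli vectors with many vanishing cumulants. The finitely many exceptional pairs come only from the second. All proofs are in the supplementary materials.

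**Notation** Let $n_j=\binom{j+D-1}{D-1}$ and $m_j=\binom{j+D}{D}$ count the monomials in $D$ variables of degree $j$ and of degree at most $j$, with $m_j=0$ for $j<0$. The space of polynomials of degree at most $R$ is $\mathrm{Pol}_R$. It and its subspaces carry the Euclidean volume of the coefficients. Constants in $\lesssim$ may depend on the model, the truth and small fixed exponents, but not on $N$, $\varepsilon$ or $B$.

### 1.1 Related Work

**Learning Coefficients** Watanabe [2] identified the coefficient of $\log N$ in singular models as a real log canonical threshold. The singular BIC [3] needs its value, and later work on FIC [4] regards that value as intractable. Recent computations treat factor analysis [5] and probabilistic PCA [6], where only the covariance matters. Aoyagi [7] found square-root growth for univariate normal mixtures. Kurumadani [8] gives counting upper bounds for three-layer networks. Our upper bound on the cost uses a similar scaling count. The matching lower bound is the main difficulty. Rousseau and Mengersen [9] found a transition in the emptying of mixture components as the prior changes. Ours occurs under a fixed prior.

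**Tarry's Problem and Designs** Lemma 4 is a relative of the convergence problem for Tarry's singular integral, solved in dimension two by Basu, Guo, Zhang and Zorin-Kranich [10]. We use their stationary set inequality. We also borrow Wolff's two-ends reduction [11] and the idea of bounding polynomials through jets, as in Gressman's work [12]. The new steps are the use of jets at three points and the control of how sublevel sets move with the polynomial. Our equal-weight construction follows Kane's fixed-point argument [13].

## 2 Marginal Likelihood of LFMs

We use the model of [1]. For $i=1,\dots,N$,

$$\mathbf x_i=\mathbf W\mathbf z_i+\mathbf b+\boldsymbol\epsilon_i,\qquad z_{ik}\sim\mathrm{Bern}(\pi_k),\qquad \boldsymbol\epsilon_i\sim N(\mathbf 0,\mathrm{diag}(\boldsymbol\lambda)^{-1}),$$

with all variables independent and $\mathcal P=\{\mathbf W,\mathbf b,\boldsymbol\lambda,\boldsymbol\pi\}$. A feature is a pair $(\pi_k,\mathbf w_k)\in[0,1]\times\mathbb R^D$, for $k\le K$. Its *flip* is $(1-\pi_k,-\mathbf w_k)$, which differs from it only by a bias. It is *null* if $\pi_k\in\{0,1\}$ or $\mathbf w_k=0$. We fix $D$ and $K$ and assume the following.

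**A1)** The prior is supported on the box $\pi_k\in[0,1]$, $|w_{dk}|\le M$, $|b_d|\le M$, $\lambda_d\in[1/M,M]$. Its density there is bounded away from 0 and $\infty$.

**A2)** The true density $p^*$ is an LFM with $K_0\le K$ features whose parameters satisfy these bounds strictly. No true feature is null, and no two coincide up to a flip.

Put $H=K-K_0$ and $d_0=2D+K_0(D+1)$. Both $K_0=0$ and $K_0>D$ are allowed.

### 2.1 Separating the Redundant Features

The cumulants of $\mathrm{Bern}(q)$ satisfy $\kappa_1=q$ and $\kappa_{j+1}=q(1-q)\kappa_j'$. By Rolle's theorem, each $\kappa_j$ with $j\ge2$ has $j$ simple roots in $[0,1]$. A set of $H$ features has cumulant tensors

$$\mathbf T_j=\sum_{k=1}^H\kappa_j(\pi_k)\,\mathbf w_k^{\otimes j}.$$

The bias and the noise absorb $\mathbf T_1$ and the diagonal of $\mathbf T_2$. Let $\|\mathbf T\|_r$ be the largest absolute value among the remaining entries of $\mathbf T_2,\dots,\mathbf T_r$.

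**Lemma 1.** *For each $r\ge3$ there is $r'\ge r$ such that the following holds for small $\varepsilon$. Suppose the cumulants of $p(\cdot|\mathcal P)$ and $p^*$ agree within $\varepsilon$ through order $r'$. Then $K_0$ features match the true ones within $O(\varepsilon)$, up to flips, and the other $H$ satisfy $\|\mathbf T\|_r\lesssim\varepsilon$.*

### 2.2 The Formula

Define

$$H_c=\binom{2D+1}{D}-2D^2-1,\qquad Q_r=\binom{r+D}{D+1}-3,$$

$$G_r(H)=\frac1r\left[D(H+3)+\binom{r+D}{D+1}\right]-(2D+1).$$

Let $r(H)$ be the least integer $r>D$ with $Q_r\ge H$, and set

$$\Gamma(H)=\begin{cases}H,&H\le H_c,\\ G_{r(H)}(H),&H\ge H_c.\end{cases}$$

One has $G_{D+1}(H_c)=H_c$ and $G_r(Q_r)=G_{r+1}(Q_r)$. Thus $\Gamma$ is continuous and concave, with slopes $1,\frac D{D+1},\frac D{D+2},\dots$

**Theorem 2.** *Assume A1 and A2. For all $D\ge1$ and $H\ge0$,*

$$\log p(\mathbf X|K)\le\log p^*(\mathbf X)-\frac{d_0+\Gamma(H)}2\log N+O_p(\log\log N).\tag{1}$$

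*There is an absolute constant $r_0$ such that (1) is an equality whenever*

$$H\le H_c,\qquad\text{or}\qquad r(H)\le6,\qquad\text{or}\qquad r(H)\ge r_0.\tag{2}$$

Since $D<r(H)$ and $H\le Q_{r(H)}$, only finitely many pairs $(D,H)$ violate (2). We do not prove equality for those pairs, and we do not compute $r_0$.

Call a feature *$\delta$-empty* if $\min(\pi_k,1-\pi_k)\le\delta$. The shrinkage step of [1] deletes features whose frequency reaches 0 or 1.

**Corollary 3.** *Fix $0<\eta<1/2$. The following statements have posterior probability tending to 1 in probability.*

*(i) If $H<H_c$, exactly $H$ features are $N^{-1/2+\eta}$-empty.*

*(ii) If $H>H_c$ and (2) holds, no feature is $N^{-\eta}$-empty.*

## 3 Analysis of the Redundant Features

**No Cheaper Mechanism Exists** Let $r\ge\max(3,D+1)$ and $H=(1-\theta)Q_{r-1}+\theta Q_r$ with $0\le\theta\le1$. Define

$$c_2=\binom D2,\qquad c_j=n_j\quad(3\le j<r),\qquad c_r=\theta n_r.$$

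Summing binomial coefficients gives

$$\sum_{j=2}^r jc_j=DH,\qquad \sum_{j=2}^r c_j=\frac1r\Big[DH+\sum_{j=2}^{r-1}(r-j)c_j\Big]=G_r(H).\tag{3}$$

Call such a pair $(H,r)$ *admissible* if $H\ge D$ and $\sum_{j\ge3}c_j\le H$. For a polynomial $f$ on $\mathcal C=[-2,2]^D$, let

$$\mu(f)=\sup_\beta\big|\{x\in\mathcal C:|f(x)-\beta|\le1\}\big|.$$

**Lemma 4.** *Let $(H,r)$ be admissible and $B\ge2$. Let $f=\sum_{3\le|\alpha|\le r}\xi_\alpha x^\alpha$, where the $\xi_\alpha$ are independent and uniform on $[-B_\alpha,B_\alpha]$, with $B^{-1}\le B_\alpha\le B$. Then for every $\eta>0$,*

$$\mathbb E\,\mu(f)^H\lesssim B^\eta\prod_\alpha B_\alpha^{-t_\alpha},\qquad t_\alpha=c_{|\alpha|}/n_{|\alpha|}.$$

Let $V_r(\boldsymbol\pi,\varepsilon)$ be the volume of the set of $\mathbf W\in[-M,M]^{D\times H}$ with $\|\mathbf T\|_r\le\varepsilon$. Lemma 4 handles the orders $j\ge3$, and the positivity of $\mathbf T_2$ handles order two.

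**Lemma 5.** *If $(H,r)$ is admissible and $\eta>0$, then uniformly in $\boldsymbol\pi\in[0,1]^H$,*

$$V_r(\boldsymbol\pi,\varepsilon)\lesssim\varepsilon^{-\eta}\prod_{k=1}^H\omega(\pi_k),\qquad \omega(q)=\prod_{j=2}^r\Big(\frac{\varepsilon}{\varepsilon+|\kappa_j(q)|}\Big)^{c_j/H}.$$

**The Collective Mechanism Is Available** Features carry no signed weights, so cancellation of their cumulants requires real solutions of a polynomial system.

**Definition 6.** *An $R$-design is a list of features with $0<\pi_k<1$ whose vectors span $\mathbb R^D$, at which the map $(\mathbf T_3,\dots,\mathbf T_R)$ vanishes and has surjective derivative.*

**Lemma 7.** *There is an absolute constant $r_0$ such that, if $H>H_c$ and either $r(H)\le6$ or $r(H)\ge r_0$, then an $(r(H)-1)$-design with $H$ features exists.*

## 4 Examples

The table lists the threshold and a range in which Theorem 2 is an equality regardless of $r_0$.

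| $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $H_c$ | 0 | 1 | 16 | 93 | 411 | 1643 | 352515 |
| Equality for all $H\le$ | 18 | 53 | 123 | 249 | 459 | 1643 | 352515 |

For $D=1$, a single redundant feature costs $\frac16\log N$. For $D=2$, two redundant features cost $\frac56\log N$ together. In neither case does the posterior empty them. For fixed $D$ and $H\to\infty$,

$$\Gamma(H)\sim\frac{\big((D+1)!\,H\big)^{D/(D+1)}}{D!}.$$

## 5 Summary

We have computed the Bayesian complexity of overfitted LFMs in every dimension, outside a finite set of pairs $(D,H)$. The shrinkage attributed to marginalization in [1] does occur, with up to exponentially many redundant features, and it stops at an explicit threshold. No criterion with a fixed price per feature can match the marginal likelihood for all $K$. The exceptional pairs and the coefficient of $\log\log N$ remain open.

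## References

[1] K. Hayashi and R. Fujimaki. Factorized asymptotic Bayesian inference for latent feature models. *NIPS*, 2013.

[2] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.

[3] M. Drton and M. Plummer. A Bayesian information criterion for singular models. *JRSS B*, 2017.

[4] K. Hayashi, S. Maeda, and R. Fujimaki. Rebuilding factorized information criterion. arXiv:1504.05665.

[5] M. Drton et al. Singular learning theory for factor analysis. arXiv:2511.15419.

[6] M. Drton, A. McCormack, and D. Windisch. Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

[7] M. Aoyagi. A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. *Comm. Statist. Theory Methods*, 2010.

[8] Y. Kurumadani. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.

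[9] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.

[10] S. Basu, S. Guo, R. Zhang, and P. Zorin-Kranich. A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.

[11] T. Wolff. An improved bound for Kakeya type maximal functions. *Rev. Mat. Iberoam.*, 1995.

[12] P. Gressman. On the Oberlin affine curvature condition. *Duke Math. J.*, 2019.

[13] D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. AMS*, 2015.

[14] G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*, 2021.

[15] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 1995.

---

# Supplementary Materials

We use the following published results.

**F1)** [10, Theorem 1.1] For polynomials of bounded degree, $|\int_{\mathcal C}e^{if}|\lesssim\mu(f)$.

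**F2)** (Yomdin–Gromov lemma, in the cellular form of [14].) Let $Z\subset[-1,1]^m$ and finitely many bounded functions on $Z$ be semialgebraic of bounded complexity, and fix $k$. Then $Z$ is the union of the images of $O(1)$ semialgebraic charts of bounded complexity. Each chart is defined on a product of copies of $(0,1)$ and $\{0\}$. Its $i$-th coordinate depends only on the first $i$ variables and is strictly increasing in the $i$-th. The charts, and the given functions composed with them, have $C^k$ norm $O(1)$.

**F3)** [15] For $R\ge5$, no nonzero form of degree $R$ on $\mathbb R^D$ has zero gradient at $\lceil n_R/D\rceil$ general points.

**F4)** [2] For a nonzero polynomial $F\ge0$ with a zero in a compact box, the volume of $\{F\le\varepsilon\}$ in the box is of exact order $\varepsilon^a|\log\varepsilon|^b$ for some $a,b$.

## A Sublevel Sets

In this section, $\lessapprox$ and $\approx$ allow fixed powers of $\log B$. A *slab* is the region between two parallel hyperplanes. Let $\alpha=(\alpha_0,\dots,\alpha_D)$ range over multi-indices with sum $R$. Then $\sum_\alpha\alpha_i=Q_R+3$ for each $i$. For $D\ge2$, put

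$$g=\tfrac12\sum_\alpha\big(\max(\alpha_0,\alpha_1,\alpha_2)-\alpha_0\big).$$

**Lemma 8.** *Let $D\ge2$, and let $\psi:(0,1)^D\to\mathbb R^D$ have $C^R$ norm $O(1)$. For $i=0,1,2$, let $y_i=\psi(u_i)$ and $M_i=\psi'(u_i)$. Suppose the triangle $y_0y_1y_2$ has area $\approx1$, and for $\{i,j,k\}=\{0,1,2\}$,*

$$|\det M_i|\approx J,\qquad |M_i^{-1}(y_j-y_i)|\approx\sigma^{-1},\qquad |M_i^{-1}(y_j-y_i)\wedge M_i^{-1}(y_k-y_i)|\approx\Delta^{-1}.$$

*Let $\mathcal B$ be the set of $\phi\in\mathrm{Pol}_R$ such that all derivatives of $\phi\circ\psi$ of order at most $R$ are bounded by 1 at $u_0,u_1,u_2$. Then $\mathrm{vol}\,\mathcal B\lessapprox J^{-Q_R-3}\Delta^g$.*

*Proof.* Let $X_0,X_1,X_2$ be the barycentric coordinates of the orthogonal projection to the plane of the triangle. Let $X_3,\dots,X_D$ be orthonormal coordinates vanishing on that plane. The monomials $X^\alpha$ form a basis of $\mathrm{Pol}_R$ with condition number $\approx1$.

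Put $\alpha$ in block $(k,i)$, where $k=\max(\alpha_0,\alpha_1,\alpha_2)$ and $i$ is the first index attaining it. Order the blocks by decreasing $k$, then by increasing $i$. Suppose $\phi$ has no component before block $(k,i)$. Then $\phi$ vanishes to order at least $R-k$ at $y_i$. Its Taylor form $\phi_0$ of that degree is its $(k,i)$ component with $X_i$ replaced by 1. If $\phi\in\mathcal B$, then $\phi_0\circ M_i$ has bounded coefficients.

Among parallel sections of a symmetric convex body, the central one is the largest. Hence $\mathrm{vol}\,\mathcal B$ is $\lessapprox$ the product, over blocks, of the volumes of these sets of forms $\phi_0$.

Take $i=0$; the other cases are the same. Choose orthonormal coordinates $v$ with first axis along $M_0^{-1}(y_1-y_0)$, and with $M_0^{-1}(y_2-y_0)$ in the plane of the first two axes. Under $M_0$, the forms become

$$X_1=d_1v_1+(\text{terms in }v_2,\dots,v_D),\qquad X_2=d_2v_2+(\text{terms in }v_3,\dots,v_D),$$

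with $|d_1|\approx\sigma$ and $|d_1d_2|\approx\Delta$. The forms $X_3,\dots,X_D$ involve only $v_3,\dots,v_D$, with determinant $\approx J/\Delta$.

The map from the coefficients of $\phi_0$ to those of the same monomials in $v$ is block triangular in $(\alpha_1,\alpha_2)$. Its determinant has size

$$\approx\prod_{\alpha\in\text{block}}\sigma^{\alpha_1}(\Delta/\sigma)^{\alpha_2}(J/\Delta)^{\alpha_3}.$$

For $D=2$ the last factor is absent and $J\approx\Delta$. Exchange the indices 1 and 2 and take the geometric mean of the two resulting volume bounds. The block contributes $\lessapprox\prod\Delta^{-(\alpha_1+\alpha_2)/2}(J/\Delta)^{-\alpha_3}$. Multiplying over all blocks gives the claim. $\square$

Fix $0<\gamma\le1/2$ and a large constant $C$. Put

$$h_f(y)=\max\Big(1,\max_{|\alpha|\ge2}|\partial^\alpha f(y)|^{1/|\alpha|}\Big).$$

Call $f\in\mathrm{Pol}_r$ *$\nu$-tight* if its coefficients are at most $B^C$ in size and there is a measurable $S\subset[-C,C]^D$ with $|S|\ge\nu$ such that:

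**(i)** $|f|\le2$ and $|\nabla f|\le Ch_f$ on $S$;

**(ii)** every slab of width $\tau$ contains at most a fraction $C\tau^\gamma$ of $S$.

**Lemma 9.** *Let $\max(3,D)\le R\le r$, $f_0\in\mathrm{Pol}_r$, $y_*\in\mathbb R^D$ and $\nu\ge B^{-C}$. Let $\mathcal W$ consist of the $\phi\in\mathrm{Pol}_R$ whose first and second derivatives vanish at $y_*$. The $\nu$-tight elements of $f_0+\mathcal W$ have outer volume $\lessapprox\nu^{-Q_R}$, uniformly in $f_0$ and $y_*$.*

*Proof.* We may assume $\nu\lesssim1$. Polynomials with bounded coefficients occupy volume $O(1)$. This covers every $f$ with $h_f\le2$ somewhere on $S$. It also covers $D=1$, where (ii) forces one of the $O(1)$ intervals of $\{|f|\le2\}\cap[-C,C]$ to have length $\gtrsim1$. Assume now that $D\ge2$ and $h_f>2$ on $S$.

*Step 1: charts.* Fix a finite set of unit vectors whose $m$-th powers span the symmetric $m$-tensors for all $m\le r$. At each $y\in S$ there are $m\ge2$ and a vector $e$ in this set with $|\partial_e^mf|\gtrsim h_f^m$. Choose dyadic $\delta,\delta'\le1$ and define $F,\zeta,\mathbf n$ by

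$$1\le\delta h_f<2,\qquad F=\delta^{m-1}\partial_e^{m-1}f,\qquad \zeta=\partial_ef/\partial_eF,$$

$$\mathbf n=\nabla f-\zeta\nabla F,\qquad 1\le\delta'(1+|\mathbf n|)<2.$$

There are $O(\log^2B)$ types $(m,e,\delta,\delta')$. For each type, the pairs $(f,y)$ of that type satisfying (i) form a semialgebraic set of bounded complexity. On it, $|\partial_eF|\gtrsim1/\delta$, and the functions $f,\delta\nabla f,F,\zeta,\delta'\mathbf n$ are bounded.

Apply F2 with $k=R+1$, rescaling the coefficients of $f$ and listing them first. Lower-dimensional charts cover a null set of $f$ or have null fibres. The others have the form $(t,u)\mapsto(f_t,\psi_t(u))$, with $t\mapsto f_t$ injective.

Thus almost every tight $f$ equals $f_t$ in some chart for which $\psi_t$ covers a fraction $\gtrapprox1$ of $S$. By the area formula, it suffices to show at such $t$ that

$$|\det\partial_tf_t|\lessapprox\nu^{-Q_R}.\tag{4}$$

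*Step 2: three points.* Discard the points where $|\det\psi_t'|$ is below $\nu$ times a large negative power of $\log B$. Their image is a negligible part of $S$. By pigeonholing, there is $S'\subset S$ with $|S'|\gtrapprox|S|$ on which the singular values of $\psi_t'$ are within a factor 2 of fixed numbers $1\gtrsim\sigma_1\ge\dots\ge\sigma_D$. Put

$$J=\sigma_1\cdots\sigma_D\gtrapprox\nu,\qquad\Delta=\sigma_{D-1}\sigma_D.$$

The first coordinate of $\psi_t$ is a function of one variable, of bounded complexity. Its derivative is at most $2\sigma_1$ on a union of $O(1)$ intervals. So $S'$ lies in $O(1)$ slabs of width $2\sigma_1$, and (ii) gives $\sigma_1\approx1$. Consequently

$$J\gtrapprox\Delta^{\max(2,D-1)/2}.\tag{5}$$

Choose $\tau\approx1$ so that each slab of width $2\tau$ holds under one percent of $S'$. Draw $y_0,y_1,y_2$ independently and uniformly from $S'$. Let $e_i,e_i'$ be the left singular vectors at $y_i$ for $\sigma_D,\sigma_{D-1}$. We ask that $|e_i\cdot(y_j-y_i)|>\tau$ for $j\ne i$. We also ask that the two edges at $y_i$, projected to $\mathrm{span}(e_i,e_i')$, have determinant larger than $\tau^2$ in absolute value.

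Each of these nine conditions, given the earlier ones, fails only when one point lies in a slab of width $2\tau$ determined by the others. So some triple satisfies them all. Lemma 8 then applies with $\sigma=\sigma_D$.

*Step 3: tangent vectors.* Let a dot denote differentiation along a unit vector in $t$. Then

$$\dot f\circ\psi=(f\circ\psi)^{\boldsymbol\cdot}-(\nabla f\circ\psi)\cdot\dot\psi.$$

The chart bounds give $\delta\dot f\in O(1)\mathcal B$. If moreover $\partial_e\dot f=0$, then $\dot F=0$ because $m\ge2$, and therefore

$$\dot f\circ\psi=(f\circ\psi)^{\boldsymbol\cdot}-(\zeta\circ\psi)(F\circ\psi)^{\boldsymbol\cdot}-(\mathbf n\circ\psi)\cdot\dot\psi.$$

In this case $\delta'\dot f\in O(1)\mathcal B$.

The vectors $(\psi_t')^\top\nabla F$ and $(\psi_t')^\top\mathbf n$ are bounded. Since $\mathbf n\cdot e=0$, we have $|\nabla F\wedge\mathbf n|\gtrsim|\mathbf n|/\delta$. Hence $\sigma_D\lesssim\delta$ and $\Delta|\mathbf n|\lesssim\delta$, which give

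$$\Delta\lesssim\delta\delta'.$$

On $\mathcal W$, the map $\partial_e$ has rank $a=m_{R-1}-D-1$, and its kernel has dimension $b=n_R-n_2+1$. We have $b\le a$. For $D\ge3$ this follows from $n_R=(D/R)m_{R-1}\le m_{R-1}$ and $n_2\ge D+2$. For $D=2$ it follows from $b=R-1<n_{R-1}\le a$.

If the determinant in (4) is nonzero, choose an orthonormal basis of $t$-space with $b$ vectors mapped into that kernel. Since $\mathcal B$ contains a ball of constant radius, $\mathrm{vol}_{\mathcal W}(\mathcal B\cap\mathcal W)\lesssim\mathrm{vol}\,\mathcal B$. Thus

$$|\det\partial_tf_t|\lesssim\delta^{-a}\delta'^{-b}\,\mathrm{vol}\,\mathcal B\lessapprox J^{-Q_R-3}\Delta^{g-a}.$$

By (5), it remains to prove

$$2(g-a)\ge3\max(2,D-1).\tag{6}$$

*Step 4: counting.* The sum over $\alpha$ of the minimum of $s$ given coordinates is $\sum_{i\ge1}m_{R-si}$. Inclusion–exclusion gives $2g=\sum_{i\ge1}\chi_im_{R-i}$, where $\chi$ repeats the pattern $(2,-1,3,-1,2,0)$. The terms with $i\ge7$ sum to the value of $2g$ for degree $R-6$, which is nonnegative. So

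$$2(g-a)\ge E+2D+2,\qquad E=3m_{R-3}+2m_{R-5}-m_{R-2}-m_{R-4}.$$

We need $E\ge0$ for $D=2$, and $E\ge D-5$ for $D\ge3$.

If $R\ge6$, then $D\le R$ gives $m_{R-2}\le\frac52m_{R-3}$ and $m_{R-4}\le4m_{R-5}$. Hence $E\ge n_{R-3}/2\ge n_3/2\ge D$.

For $R=3,4,5$ and $D=2,\dots,R$, the values of $E$ are $(0,-1)$, $(2,1,-1)$ and $(7,8,7,3)$. These also suffice, which proves (6) and (4). $\square$

*Proof of Lemma 4.* Polynomials with $\mu(f)\le B^{-m_r}$ contribute within the claimed bound, so we ignore them.

*Step 1: choosing a scale.* Consider parallelepipeds $\mathcal E=x_0+A[-1,1]^D$ with $|x_0|$ and $\|A\|$ bounded by a large constant. By John's theorem, every convex body in $\mathcal C$ lies in one of comparable volume. For dyadic $L\ge1$, put

$$\Phi(\mathcal E,\beta,L)=\frac{|\{x\in\mathcal C\cap\mathcal E:|f-\beta|\le L\}|}{|\mathcal E|^\gamma L^{1-\gamma}}.$$

For dyadic $\mu$, let $\mathcal X(\mu,L)$ be the Borel set of $f$ with $\mu\le\mu(f)<2\mu$ for which some $\Phi(\mathcal E,\beta,L)$ exceeds half the overall supremum of $\Phi$.

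For this choice, let $S$ be the set in the numerator. Comparison with $\mathcal E=\mathcal C$ and $L=1$ gives $|S|\gtrsim\mu|\mathcal E|^\gamma L^{1-\gamma}$. Since $|S|\le|\mathcal E|\lesssim1$,

$$|\mathcal E|\gtrsim\mu^2,\qquad L\lesssim\mu^{-2},\qquad |S|\gtrsim\nu_0:=\mu^{1+4\gamma}L.$$

In particular, $O(\log^2B)$ classes suffice.

*Step 2: tightness.* Use coordinates $x=x_0+Ay$, and put $\tilde f=(f-\beta)/L$. Intersecting $\mathcal C\cap\mathcal E$ with a slab and applying John's theorem gives (ii), by near-maximality. Near-maximality also gives

$$|\{|\tilde f|\le2L'\}\cap\mathcal C\cap\mathcal E|\lesssim L'^{1-\gamma}|S|\qquad(L'\ge1).\tag{7}$$

For a small constant $\tau$, remove the points within $\tau$ of a facet hyperplane of $\mathcal C$ or $\mathcal E$. By (ii), this removes at most a quarter of $S$.

Let $S_i$ be the set of remaining points with $d:=|\partial_i\tilde f|\ge L'h_{\tilde f}/\tau$, where $L'\ge4$. Around such a point, the segment of half-length $L'/d$ in direction $i$ stays in $\mathcal C\cap\mathcal E$. On it, $\tilde f$ differs from its linearization by at most 1. So the segment lies in $\{|\tilde f|\le2L'\}$, while the component of $S$ through the point on that line has length at most $6/d$.

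Each line meets $S$ in $O(1)$ components. Fubini's theorem and (7) give $|S_i|\lesssim L'^{-\gamma}|S|$. Taking $L'$ to be a large constant leaves half of $S$ on which (i) holds. Thus $\tilde f+s$ is $\nu$-tight for every $|s|\le1$, with $\nu\asymp\nu_0/|\det A|$.

Finally, replace $(x_0,A)$ by a nearby point of a fixed maximal 1-separated set for a left-invariant Riemannian metric on the affine group. This changes $y$ by a bounded affine map with bounded inverse, so it changes only constants.

*Step 3: summing over parallelepipeds.* Let $R\in\{r-1,r\}$ with $R\ge3$, and fix the coefficients of $f$ above degree $R$. Let $\mathcal W_0$ be spanned by the constants and the monomials of degrees $3,\dots,R$. The substitution $x=x_0+Ay$ maps $\mathcal W_0$ onto the space $\mathcal W$ of Lemma 9, with $y_*=-A^{-1}x_0$. We claim its Jacobian on $\mathcal W_0$ is

$$\gtrsim|\det A|^{Q_R-D+1}(1+|y_*|)^{D+1}.\tag{8}$$

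On $\mathrm{Pol}_R$ its determinant has size $|\det A|^{Q_R+3}$. By the complementary minor identity, the Jacobian on $\mathcal W_0$ is this number times the Jacobian of the map sending $\phi(y)$ to its $x$-coefficients of degrees 1 and 2. The latter is comparable to $|\det A|^{-D-2}$ times the Jacobian of $\phi\mapsto(\nabla\phi(y_*),\nabla^2\phi(y_*))$.

That Jacobian is at least any maximal minor. The monomials of degrees 1 and 2 give a minor $\gtrsim1$. After rotating $y_*$ onto the first axis, their products with the first coordinate give a minor $c|y_*|^{m_2-1}$, by homogeneity. Here $c\ne0$, because a nonzero polynomial $s(a+bs)$ cannot have a double root at $s=1$. Since $m_2-1\ge D+1$, (8) follows.

Apply Lemma 9 and (8). Dividing by $L$ contributes $L^{\dim\mathcal W_0}$, and the free interval of constants removes one factor $L$. We bound the sum over the separated set by an integral against the left Haar measure $dx_0\,dA/|\det A|^{D+1}$. The section of $\mathcal X(\mu,L)$ therefore has volume

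$$\lessapprox L^{m_R-m_2}\nu_0^{-Q_R}\iint\frac{|\det A|^{D-1}}{(1+|A^{-1}x_0|)^{D+1}}\,\frac{dx_0\,dA}{|\det A|^{D+1}}.$$

The integral is $\lesssim\int dA/|\det A|\lesssim\log B$, because $\|A\|\lesssim1$ and $|\det A|\gtrsim B^{-2m_r}$. Thus

$$\Pr(\mathcal X(\mu,L))\lessapprox\nu_0^{-Q_R}\prod_{3\le|\alpha|\le R}\frac L{B_\alpha}.$$

This also holds for $R=2$, since $\nu_0\lesssim1$ and $Q_2\ge0$.

Take the geometric mean of the cases $R=r-1$ and $R=r$, with weights $1-\theta$ and $\theta$:

$$\mu^H\Pr(\mathcal X(\mu,L))\lessapprox\mu^{-4\gamma H}L^{\sum t_\alpha-H}\prod_\alpha B_\alpha^{-t_\alpha}.$$

The exponent of $L$ is nonpositive by admissibility. Sum over the classes and take $\gamma$ small. $\square$

## B The Volume Bound

*Proof of Lemma 5.* Moving each $\pi_k$ by $O(\varepsilon)$ changes the tensors by $O(\varepsilon)$ and $\omega$ by a bounded factor. We may therefore assume $|\kappa_j(\pi_k)|\gtrsim\varepsilon$ for all $2\le j\le r$ and all $k$. Put

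$$v_k=\kappa_2(\pi_k),\qquad \mathbf y_k=\sqrt{v_k}\,\mathbf w_k,\qquad a_{jk}=\kappa_j(\pi_k)v_k^{-j/2}.$$

Then $\mathbf T_2=\mathbf Y\mathbf Y^\top=:\Sigma$ and $\mathbf T_j(\mathbf Y)=\sum_ka_{jk}\mathbf y_k^{\otimes j}$. Write $\mathbf Y=\Sigma^{1/2}\mathbf U$, where $\mathbf U$ has orthonormal rows. The Wishart formula is

$$d\mathbf Y\propto(\det\Sigma)^{(H-D-1)/2}\,d\Sigma\,d\mathbf U,$$

with $\mathbf U$ uniform. For a large constant $C$, the region $\det\Sigma<\varepsilon^C$ contributes an arbitrarily high power of $\varepsilon$, so we discard it.

Fix $\Sigma$. Let $\rho$ be the diagonal matrix of the square roots of its eigenvalues, in decreasing order. By rotation invariance, we must bound the probability that $|\mathbf T_j(\rho\mathbf U)|\lesssim\varepsilon$ for $3\le j\le r$.

If $\mathbf V$ is lower triangular and close to the identity, then $\rho\mathbf V\rho^{-1}$ is bounded. So this event implies $|\mathbf T_j(\rho\mathbf V\mathbf U)|\lesssim\varepsilon$. By the Gram–Schmidt decomposition of Lebesgue measure, its probability is at most a constant times the volume of

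$$\Big\{\mathbf Y\in\mathcal C^H:\ \Big|\sum_ka_{|\alpha|k}\mathbf y_k^\alpha\Big|\lesssim\varepsilon\rho^{-\alpha}\ \text{ for }3\le|\alpha|\le r\Big\}.$$

By Esseen's concentration inequality, this is at most a constant times the average, over $|\xi_\alpha|\le\rho^\alpha/\varepsilon$, of

$$\prod_k\Big|\int_{\mathcal C}\exp\Big(i\sum_\alpha\xi_\alpha a_{|\alpha|k}y^\alpha\Big)dy\Big|.$$

Apply F1, Hölder's inequality and Lemma 4, with $B$ a fixed power of $1/\varepsilon$. By (3) and symmetry, $\sum_\alpha t_\alpha\alpha_i=H-D+1$ for each $i$. The probability is therefore

$$\lesssim\varepsilon^{-\eta/2}(\det\Sigma)^{-(H-D+1)/2}\prod_k\prod_{j\ge3}(\varepsilon/|a_{jk}|)^{c_j/H}.$$

With the Wishart density, we are left with $\int d\Sigma/\det\Sigma$ over bounded $\Sigma$ whose off-diagonal entries are $O(\varepsilon)$. For fixed off-diagonal entries, replace the diagonal entries by the successive Schur complements. This change has Jacobian 1. The complements have product $\det\Sigma$, and each is $\gtrsim\varepsilon^C$. So the integral is $\lesssim\varepsilon^{c_2}|\log\varepsilon|^D$.

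Finally, $d\mathbf W=\prod_kv_k^{-D/2}d\mathbf Y$. By (3), the total power of $v_k$ is $-D/2+\sum_{j\ge3}jc_j/(2H)=-c_2/H$. This gives the stated bound. $\square$

## C Construction of Designs

*Proof of Lemma 7.* Put $R=r(H)-1$. Then $R\ge\max(2,D)$ and $H>Q_R$. Adding features with $\mathbf w_k=0$ preserves a design, so it suffices to use at most $H$ features. For $R=2$, any spanning list works. For $R\ge3$, surjectivity implies spanning.

A one-dimensional configuration can be placed along any direction $\mathbf u$. There are $n_R$ directions whose $j$-th powers span the symmetric $j$-tensors for every $j\le R$. Placing a one-dimensional $R$-design along each gives an $R$-design in $\mathbb R^D$.

*Small $R$.* The single feature $(1/2,1)$ is a one-dimensional 3-design. Next let $q(1-q)=1/6$. At this $q$ we have $\kappa_4=\kappa_3'=0$, while $\kappa_3,\kappa_4',\kappa_5'$ are nonzero. So $(q,1),(q,-1)$ is a 5-design: vary the two probabilities together, then oppositely, and then vary one weight.

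This uses $n_3$ features for $R=3$, and $2n_R$ for $R=4,5$. These counts are at most $Q_R+1$ when $D<R$. For $D=R=3,4,5$ they are $10,70,252$, which are below $H_c$.

For large $R$ we use two one-dimensional blocks. Call a configuration a *block* for a set of orders if the $\mathbf T_j$ vanish for those orders and the corresponding rows of $(\kappa_j(\pi_k)w_k^j)_{j,k}$ are linearly independent.

*A block for orders $3,\dots,R$ with $O(R\log R)$ features.* Take all $w_k=1$. Regard $f\in\mathrm{span}(\kappa_3,\dots,\kappa_R)$ as a trigonometric polynomial, through $q=(1-\cos\vartheta)/2$ with $0\le\vartheta\le\pi$. It vanishes at both ends. The recursion for $\kappa_j$ gives $\int_0^\pi f/\sin\vartheta=0$.

Let $v(f)=\int_0^\pi|f'|$ and $f^+=\max f$. The inequalities of Bernstein and Nikolskii give

$$v(f)\le R\int_0^\pi(f^+-f),\qquad\|f'\|_\infty\le Rv(f).$$

Split off the two end intervals of length $R^{-3}$. On the rest, use $1\le1/\sin\vartheta$ and the vanishing integral. With absolute constants,

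$$\int_0^\pi(f^+-f)\le Cf^+\log R+CR^{-2}v(f).$$

Hence $v(f)<hf^+$ for all $f\ne0$, for some integer $h$ with $R\le h=O(R\log R)$.

Let $\vartheta_k(f)$ be the $(k-\frac12)/h$ quantiles of the density proportional to $e^{sf}$. They are distinct, interior and continuous in $f$. The sum $\sum_kf(\vartheta_k(f))$ differs from $h$ times the mean of $f$ under this density by at most $v(f)$. For large $s$, compactness makes the sum positive on the whole unit sphere.

The vector field representing the functional $\phi\mapsto\sum_k\phi(\vartheta_k(f))$ thus points outward on the sphere. By Brouwer's theorem it has a zero in the ball, which gives $\mathbf T_3=\dots=\mathbf T_R=0$. The rows are independent because a nonzero $f$ has at most $R-2$ roots in $0<q<1$.

*A block for the top $\ell=\lceil\log^3R\rceil$ orders with at most $R^{0.4}$ features.* Choose a prime $h\in[R^{0.3},R^{0.4}]$ dividing none of $R-\ell+1,\dots,R$. One exists for large $R$, since each of these integers has at most three such prime factors.

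Put $\varphi_k=(k-\frac12)\pi/h$ for $k\le h$. Define features by $\log((1-\pi_k)/\pi_k)=\pi\cot\varphi_k$ and $w_k=\pi/\sin\varphi_k$. Hadamard factorization of the moment generating function gives

$$-\frac{\kappa_j(\pi_k)w_k^j}{2(j-1)!}=\mathrm{Re}\sum_{m\ge0}\big(\cos\varphi_k+i(2m+1)\sin\varphi_k\big)^{-j}=\cos j\varphi_k+O(e^{-R^{0.1}}),$$

where we used $\sin\varphi_k\ge1/h$.

All the orders $j$ lie strictly between two consecutive multiples of $h$. So the rows $(\cos j\varphi_k)_k$ sum to zero, are orthogonal, and have squared norm $h/2$.

Replace $w_k$ by $w_ke^{s_k/R}$. The normalized sums are $O(he^{-R^{0.1}})$ at $s=0$. Their derivative there has least singular value at least 1, and their second derivatives are polynomially bounded in $R$ for $|s|\le1$. The inverse function theorem gives a nearby exact zero at which the rank is still full.

*Assembly.* Place a block along each of $\lceil n_R/D\rceil\le2n_R/D$ general directions. By row independence, the image of the derivative contains $\mathrm{Sym}(\mathbf u^{\otimes(j-1)}\otimes\mathbf y)$ for each direction $\mathbf u$ and every $\mathbf y$, separately in each order $j$ of the block. These tensors span, by F3. For $j<R$, apply F3 after multiplying a form by a power of a coordinate.

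If $D+1\le R/(C\log R)$ for a large absolute $C$, use the first block in this way. The number of features is $O(n_RR\log R/D)$. This is at most

$$Q_R=\frac{R(R+D)}{D(D+1)}\,n_R-3.$$

Otherwise, use the second block in this way, and scale its vectors by a very small factor. Its tensors of orders at most $R-\ell$ are then arbitrarily small. Add the first block along $n_{R-\ell}$ directions whose powers span through order $R-\ell$.

Moving these added features along their own lines produces any small tensors of orders $3,\dots,R-\ell$, and zero in the higher orders. We use this to cancel the error. The derivative is surjective, because the added features cover the lower orders and the scaled ones cover the quotient.

In this case $n_{R-\ell}\le n_Re^{-c\log^2R}$, so the number of features is at most

$$2R^{0.4}n_R/D+O(R\log R)\,n_{R-\ell}=o(n_R),$$

uniformly in $D$. This is below $Q_R$. All constants in the construction are absolute. $\square$

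## D Proofs of the Main Results

*Proof of Lemma 1.* The cumulant differences are polynomials in $(\boldsymbol\pi,\mathbf W,\mathbf b,1/\boldsymbol\lambda)$. Choose $r'\ge r$ so that those of order at most $r'$ generate the ideal of all of them. Let $d(\mathcal P)$ be the largest absolute value among these generators.

Suppose $d(\mathcal P_0)=0$. Then the moment generating functions of the two models agree. Write $\eta_k=\log(\pi_k/(1-\pi_k))$. On a generic line $\mathbf t=z\mathbf u$, the zeros are

$$z=\frac{(2m+1)i\pi-\eta_k}{\mathbf w_k\cdot\mathbf u},\qquad m\in\mathbb Z,\tag{9}$$

over the non-null features. A zero with least positive imaginary part identifies a pair $\pm(\eta_k,\mathbf w_k\cdot\mathbf u)$. Divide out that factor and repeat. There are finitely many possible matchings, so one works for all $\mathbf u$. Thus $\mathcal P_0$ consists of the true features, up to flips, and $H$ null features.

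By compactness, it suffices to prove the conclusion near each such $\mathcal P_0$. Suppose it fails. The curve selection lemma gives an analytic arc $\mathcal P(s)$ from $\mathcal P_0$ on which $d$ is of smaller order than the sum of $\|\mathbf T\|_r$ and the displacement of the $K_0$ non-null features.

Let $l\ge1$ be the least order of vanishing among that displacement and the unabsorbed entries of all the $\mathbf T_j$. Every cumulant difference is $o(s^l)$. The coefficient of $s^l$ in the difference of the cumulant generating functions gives

$$\sum_{k\le K_0}\frac{a_k+\mathbf v_k\cdot\mathbf t}{1+e^{-\eta_k-\mathbf w_k\cdot\mathbf t}}+(\text{an entire function of }\mathbf t)=0.$$

Here $(a_k,\mathbf v_k)$ is the coefficient of $s^l$ in $(\eta_k,\mathbf w_k)$. The null features contribute an entire function because their moment generating functions at $s=0$ have no zeros.

Restrict to a generic line. Among the features with $(a_k,\mathbf v_k)\ne0$, take one with largest $|\mathbf w_k\cdot\mathbf u|$. By A2, no other such feature shares its pole (9) with $m=0$. The numerator does not vanish there, since it is a nonzero real affine function and the pole is not real. This is impossible.

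So the displacement is $o(s^l)$. The unabsorbed entries of the $\mathbf T_j$ are then also $o(s^l)$, which contradicts the choice of $l$. $\square$

*Proof of Theorem 2.* We first show that, for a suitable $r$ and every $\eta>0$,

$$\int V_r(\boldsymbol\pi,\varepsilon)\,d\boldsymbol\pi\lesssim\varepsilon^{\Gamma(H)-\eta}.\tag{10}$$

The case $H=0$ is trivial. For $(D,H)=(2,1)$, the single constraint $|\kappa_2(\pi_1)w_{11}w_{21}|\le\varepsilon$ suffices. Two cases remain. Fix $0<\zeta<1$, and let $I=[\varepsilon^\zeta,1-\varepsilon^\zeta]$.

**(a)** $H\ge H_c$. The pair $(H,r(H))$ is admissible, and $s=\sum_jc_j/H=\Gamma(H)/H\le1$. The roots of each $\kappa_j$ are simple, so

$$\int_0^1\omega\lesssim\varepsilon^s|\log\varepsilon|,\qquad \int_{[0,1]\setminus I}\omega\lesssim\varepsilon^{s+\zeta(1-s)}\quad\text{if }s<1.\tag{11}$$

Lemma 5 gives (10).

**(b)** $0<H<H_c$, which forces $D\ge3$. Add features with $\pi_k=0$ until there are $H'=H_c-1$ of them, noting that $\omega(0)=1$. We have $Q_D\le H'\le Q_{D+1}$ and $G_{D+1}(H')=H'+1/(D+1)$. Thus $(H',D+1)$ is admissible, with

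$$s=\sum_{j\ge2}c_j/H'>1>\sum_{j\ge3}c_j/H'.$$

Since $\kappa_2$ has no interior root, neighbourhoods of the interior roots contribute $O(\varepsilon^s)$ to $\int\omega$. Hence

$$\int_0^1\omega\lesssim\varepsilon,\qquad\int_I\omega\lesssim\varepsilon^{1+(1-\zeta)(s-1)}.\tag{12}$$

Lemma 5 again gives (10).

*Upper bound on the marginal likelihood.* Let $\Pi$ be the prior. Given the features, the condition $d(\mathcal P)\le\varepsilon$ fixes $\mathbf b$ and $\boldsymbol\lambda$ within $O(\varepsilon)$. Lemma 1 and (10) give $\Pi(d\le\varepsilon)\lesssim\varepsilon^{d_0+\Gamma(H)-\eta}$ for every $\eta>0$. By F4, the factor $\varepsilon^{-\eta}$ can be replaced by a power of $|\log\varepsilon|$.

Put $\varepsilon_N=(\log N)^{r'+1}/\sqrt N$. Let $\mathcal G$ be the event that the empirical moments through order $r'$ are within $\varepsilon_N$ of the true ones. The models are uniformly sub-Gaussian. So the Marcinkiewicz–Zygmund inequality, with exponent $\log N$, shows that a deviation of size $\varepsilon_N$ has probability smaller than every power of $1/N$ under every model.

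Thus $\mathcal G$ has probability tending to 1 under $p^*$. It has superpolynomially small probability under every $\mathcal P$ with $d(\mathcal P)>C\varepsilon_N$. For any measurable set $\mathcal A$ of parameters and any $C'$, Fubini's theorem gives

$$\mathbb E^*\Big[1_{\mathcal G}\int_{\mathcal A}\frac{p(\mathbf X|\mathcal P)}{p^*(\mathbf X)}\,d\Pi\Big]\le\Pi(\mathcal A\cap\{d\le C\varepsilon_N\})+O(N^{-C'}).\tag{13}$$

Markov's inequality proves (1).

*Lower bound on the marginal likelihood.* We construct a set of redundant features with volume $\gtrsim\varepsilon^{\Gamma(H)}$. If $H\le H_c$, take all $\pi_k\le\varepsilon$, and put $r=2$.

Otherwise, put $r=r(H)$ and take the design of Lemma 7. A linear change of coordinates makes $\mathbf T_2$ the identity. Further linear changes move $\mathbf T_2$ freely and keep the higher tensors zero. So $(\mathbf T_2,\dots,\mathbf T_{r-1})$ has surjective derivative at the design.

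Let $\rho=\varepsilon^{1/r}$. In a fixed neighbourhood of the design, consider the set where the unabsorbed entries of $\mathbf T_j$ are at most $\rho^{r-j}$ for all $j<r$. It has volume $\gtrsim\prod_{j<r}\rho^{(r-j)c_j}$. Multiply all vectors by $\rho$. The resulting set satisfies $\|\mathbf T\|_{r-1}\le\varepsilon$, and by (3) it has volume $\gtrsim\varepsilon^{G_r(H)}$.

In both cases, take the other $K_0$ features within $\varepsilon$ of the truth. Choose the bias and the noise variances so that, after adding the mean and the variances of the redundant sum, they are within $\varepsilon$ of their true values. This defines a set $\mathcal S$ with $\Pi(\mathcal S)\gtrsim\varepsilon^{d_0+\Gamma(H)}$.

For $\mathcal P\in\mathcal S$, let $Y$ be the centered redundant sum, which is bounded. Let $Y'$ be a centered Gaussian vector with independent coordinates of the same variances. Their moments of order below $r$ agree within $O(\varepsilon)$, and their absolute $r$-th moments are $O(\varepsilon)$.

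Replacing $Y$ by $Y'$ gives a $K_0$-feature model whose parameters are within $O(\varepsilon)$ of the truth. Expand the density of the rest of the model to order $r$ in $Y$ and in $Y'$. With $|\mathbf x|_*^2=\sum_d\lambda_d^*x_d^2$, we obtain for small $\varepsilon$

$$|p(\mathbf x|\mathcal P)-p^*(\mathbf x)|\lesssim\varepsilon e^{-0.49|\mathbf x|_*^2},\qquad p(\mathbf x|\mathcal P)\gtrsim e^{-0.51|\mathbf x|_*^2}.$$

Therefore $\mathrm{KL}(p^*\|p)\le\int(p-p^*)^2/p\lesssim\varepsilon^2$ on $\mathcal S$.

Take $\varepsilon=N^{-1/2}$. The positive part of $\log(p^*(\mathbf X)/p(\mathbf X|\mathcal P))$ has mean at most $N\,\mathrm{KL}+1=O(1)$, uniformly on $\mathcal S$. Jensen's inequality over $\mathcal S$ gives

$$\log\frac{p(\mathbf X|K)}{p^*(\mathbf X)}\ge-\frac{d_0+\Gamma(H)}2\log N-O_p(1).\tag{14}$$

This proves equality under (2). $\square$

*Proof of Corollary 3.* By (13) and (14), the posterior concentrates on $\{d\le C\varepsilon_N\}$. There, by Lemma 1, $K_0$ features converge to the true ones up to flips, so they are not empty. The same two bounds show that any subset of prior mass $O(N^{-(d_0+\Gamma(H))/2-c})$, with $c>0$, has vanishing posterior probability.

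For (i), choose $1-2\eta<\zeta<1$. A redundant feature that is not $N^{-1/2+\eta}$-empty has $\pi_k\in I$, and (12) gives the required power saving.

For (ii), choose $0<\zeta<2\eta$. An $N^{-\eta}$-empty feature has $\pi_k\notin I$. Since $\Gamma(H)<H$, (11) gives the required power saving. $\square$
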